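\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\V}{\operatorname{V}}
\newcommand{\Vsq}{\operatorname{V}_{\mathrm{sqrt}}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\one}{\mathbf{1}}

\title{Online Classification with Non-Lazy Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
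We study online classification when a Predictor forecasts the future examples and may revise its forecast in any round. The guarantees of Raman and Tewari require a lazy Predictor, which revises only after mispredicting the next example, and they depend on the number of such mistakes. Without laziness, learning can be impossible even when this number is zero. We show that its place is taken by a \emph{variation}: cut time into blocks, charge each block a concave function of the errors made on it by the preceding forecast, and maximize over the cuts. In the realizable setting, the logarithmic variation bounds the number of mistakes for any label space. Over classes of a given dimension, this bound is optimal up to a universal constant for every schedule of lead times. In the agnostic setting the analogous statement fails, by exactly an iterated logarithm. For VC dimension $d$ and square-root variation at most $\nu\ge4\sqrt T$, the minimax regret is $\Theta(d\,\nu\log\log(T/\nu))$ once $T/\nu$ is large in terms of $d$.
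\end{abstract}

\section{Introduction}

Online classification is a game of $T$ rounds between a learner and Nature. In round $t$, the learner sees an example $x_t\in\Xcal$, guesses its label, and is then told the true label $y_t\in\Ycal$. Its \emph{regret} is the number of its mistakes minus that of the best hypothesis in a class $\Hcal\subseteq\Ycal^{\Xcal}$. The stream is \emph{realizable} if some hypothesis makes no mistakes, and the \emph{agnostic} setting allows all streams. The game is governed by the Littlestone dimension \citep{littlestone,bps}, which is infinite even for thresholds. The \emph{offline}, or transductive, game is much easier. There Nature discloses $x_1,\dots,x_T$ at the start, and a class of VC dimension $d$ can be learned with $O(d\log T)$ mistakes \citep{bkm,hms}.

\citet{rt} connected the two games through a \emph{Predictor}, which in every round forecasts all remaining examples. They assume that the Predictor is \emph{lazy}: if it was right about the current example, it leaves its whole forecast unchanged. Given a lazy Predictor that is wrong $M$ times, their learner restarts an offline learner after each error and makes about $d(M+1)\log(T/(M+1))$ mistakes.

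A deterministic Predictor that uses only past examples can be made lazy by feeding its predictions back to it. But the model also allows side information, and then laziness is a real restriction. A weather service revises its ten-day forecast each morning, whether or not it was right about yesterday. A clinic hears of some patients months ahead and of others an hour ahead. In such cases $M$ says little. We will see a Predictor with $M=0$ under which thresholds still force $\Omega(T)$ mistakes. This leads to our question.
\begin{center}
\emph{Which property of an arbitrary sequence of forecasts determines its value to a learner?}
\end{center}

Let $E(s,t)$ be the number of errors that the forecast issued in round $s$ makes on rounds $s+1,\dots,t$. For a concave function $\phi$, the \emph{$\phi$-variation} of the forecasts is the maximum of $\sum_i\phi(E(t_{i-1},t_i))$ over all partitions $0=t_0<\dots<t_m=T$. Our contributions are as follows.
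\begin{itemize}
\item[(1)] In the realizable setting, we give a learner whose mistakes are at most a constant times the variation for $\phi(n)=d\ln(1+n/d)$. It needs no prior knowledge of the forecasts, and the label space is arbitrary. We prove a matching lower bound for \emph{every} assignment of lead times to the $T$ examples.
\item[(2)] In the agnostic setting, the natural candidate is the variation for $\phi(n)=\sqrt n$. It is a lower bound for every assignment of lead times, but it is not an upper bound. By nesting lead times of different scales, Nature can multiply it by $d\log\log T$. For binary labels, we give a learner showing that Nature can gain no more.
\end{itemize}

Our learners do not restart an offline learner, and we show that adding up offline guarantees cannot give the bound in (2). Instead, they use the fact that examples announced at different time scales share the same $d$ dimensions. The realizable learner builds on the idea of halving the number of shattered sets \citep{ahhm,hrss}. The agnostic learner builds on algorithmic chaining \citep{cbl99,gg,ls} and on the Prod algorithm centered at a benchmark \citep{cms,ekmw}. Appendix \ref{app:related} discusses further related work.

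\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $z_{1:T}=(z_1,\dots,z_T)$. The symbol $\star\notin\Xcal$ denotes a blank prediction. Throughout, $d\ge1$ is an integer, and asymptotic notation hides only universal constants.

\subsection{Online Classification with Predictions}

We use the protocol of \citet{rt}. In round $t\in[T]$, Nature reveals $x_t$, the Predictor reveals a forecast $\hat x^t\in(\Xcal\cup\{\star\})^T$, the learner makes a possibly randomized prediction, and Nature reveals $y_t$. By overwriting past entries, we may assume $\hat x^t_{1:t}=x_{1:t}$. We put $\hat x^0=(\star,\dots,\star)$. Nothing else is assumed, and our upper bounds hold for each individual sequence of forecasts.

Let $M_k$ be the number of $s\in[T-k]$ with $\hat x^s_{s+k}\ne x_{s+k}$. Thus $M_1$ is the number of Predictor mistakes in the sense of Raman and Tewari. The forecasts are \emph{lazy} if $\hat x^s_{s+1}=x_{s+1}$ implies $\hat x^{s+1}=\hat x^s$.

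\subsection{Variation and Lead Times}

A \emph{cost} is a concave increasing bijection $\phi$ of $[0,\infty)$ with $\phi(1)\le1$. Every cost is subadditive, and $\phi(n)/n$ is nonincreasing.

\begin{definition}[Variation]
Let $E(s,t)=|\{u: s<u\le t,\ \hat x^s_u\ne x_u\}|$. For a cost $\phi$, put $\V_\phi(0)=0$,
$$\V_\phi(t)=\max_{0=t_0<t_1<\dots<t_m=t}\ \sum_{i=1}^m\phi\bigl(E(t_{i-1},t_i)\bigr),\qquad\text{and}\qquad \V_\phi=\V_\phi(T),$$
where the maximum is also over $m$. We write $\phi_d(n)=d\ln(1+n/d)$, and we write $\Vsq$ for the variation with $\phi(n)=\sqrt n$.
\end{definition}

Since $E(0,t)=t$, we have $\phi(T)\le\V_\phi\le T$. Perfect forecasts attain the lower end.

Our lower bounds use Predictors that are never wrong except by staying silent. A \emph{schedule} is a sequence $a=(a_1,\dots,a_T)$ with $a_u\in[u]$. The Predictor $\Pcal_a$ announces $x_u$ in round $a_u$, so that $\hat x^s_u=x_u$ if $s\ge a_u$ and $\hat x^s_u=\star$ otherwise. The lead time of round $u$ is $u-a_u$. Here $E(s,t)=|\{u\le t:a_u>s\}|$ on every stream, so the variation is a number $\V_\phi[a]$ that depends only on $a$. The schedules $a_u=1$ and $a_u=u$ give the offline and the standard game.

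\subsection{Offline Learnability}

Every nonempty class \emph{shatters} the empty sequence. A class $\Hcal$ shatters $(z_1,\dots,z_n)\in\Xcal^n$ if there are two distinct labels $y$ for which $\{h\in\Hcal:h(z_1)=y\}$ shatters $(z_2,\dots,z_n)$. The supremum $\operatorname{D}(\Hcal)$ of the lengths of shattered sequences is the Level-constrained Littlestone dimension. \citet{hrss} show that $\Hcal$ is offline learnable if and only if $\operatorname{D}(\Hcal)<\infty$. For binary labels, $\operatorname{D}(\Hcal)=\VC(\Hcal)$.

All our lower bounds use the class $\Hcal_d$ of $d$ independent thresholds. Its domain is $[d]\times[0,1]$, and it consists of the functions $h_\theta(j,z)=\one\{z\le\theta_j\}$ for $\theta\in[0,1]^d$. Its VC dimension is $d$. Every hypothesis labels the \emph{dummy} example $(1,0)$ by $1$.

\subsection{Phases}

Both of our learners use the variation as a clock, in the way that one reparametrizes a path of finite $p$-variation. Fix a cost $\phi$. Round $t$ belongs to \emph{phase} $c(t)=\lceil\V_\phi(t)\rceil$, which the learner can compute on seeing $x_t$. Let $\tau_r$ be the first round of phase $r$, with $\tau_0=0$, and let $F_r(u)=\hat x^{\tau_r}_u$. For phases $b<r$, the \emph{revision list} $\Rev(b,r)$ consists of the rounds $u\ge\tau_r$ with $F_r(u)\notin\{F_b(u),\star\}$, in increasing order. It is known in round $\tau_r$.

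\begin{lemma}[Phases]\label{lem:phase}
We have $c(1)=1$ and $c(t+1)-c(t)\in\{0,1\}$. Moreover:
\begin{itemize}
\item[(i)] For $0\le r\le c\le c(T)$, the forecast $F_r$ errs on at most $\phi^{-1}(c-r+1)$ rounds of phases $1,\dots,c$.
\item[(ii)] If $0\le b<r\le c(t)$ and $F_r(t)=x_t\ne F_b(t)$, then $t$ is among the first $2\phi^{-1}(c(t)-b+1)$ entries of $\Rev(b,r)$.
\end{itemize}
\end{lemma}

\begin{proof}
Appending a block to a partition gives $\V_\phi(t)\ge\V_\phi(s)+\phi(E(s,t))$ for $s\le t$. Deleting the last round from a partition gives $\V_\phi(t+1)\le\V_\phi(t)+\phi(1)$. Since $\V_\phi(1)=\phi(1)\in(0,1]$, the first sentence follows.

For (i), let $t$ be the last round of phase $c$. Then $\phi(E(\tau_r,t))\le\V_\phi(t)-\V_\phi(\tau_r)\le c-(r-1)$, and $F_r$ is correct up to round $\tau_r$. For (ii), the round $t$ is on the list, and every entry up to $t$ is an error of $F_b$ or of $F_r$. Now apply (i) to both forecasts.
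\end{proof}

\section{Optimal Rates in the Realizable Setting}\label{sec:real}

Our main result for realizable streams is the following.

\begin{theorem}[Realizable upper bound]\label{thm:realup}
For every $\Hcal\subseteq\Ycal^{\Xcal}$ with $\operatorname{D}(\Hcal)\le d$, there is a deterministic learner that makes at most $90\,\V_{\phi_d}$ mistakes on every realizable stream with every sequence of forecasts.
\end{theorem}

In Section \ref{sec:reallb}, we show that the bound is tight for every schedule. As in \citet{rt}, running weighted majority over this learner and the Standard Optimal Algorithm also keeps the mistakes within a constant factor of the Littlestone dimension, up to an additive constant. The variation is easy to estimate in special cases.

\begin{corollary}\label{cor:cases}
Up to the factor $90$, the learner of Theorem \ref{thm:realup} has all of the following mistake bounds:
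\begin{itemize}
\item[(i)] $(M_1+1)\,\phi_d\bigl(T/(M_1+1)\bigr)$, if the forecasts are lazy;
\item[(ii)] $M_1+\phi_d(T)$, if predictions of future rounds are never revised after round $1$;
\item[(iii)] $M_1+\dots+M_k+(1+T/k)\,\phi_d(k)$, for all forecasts and all $k\ge1$.
\end{itemize}
In particular, if $M_k=o(T)$ for each fixed $k$, then every offline learnable class can be learned with $o(T)$ mistakes.
\end{corollary}

\begin{proof}
Fix a partition. In (i), a block other than the first has $E=0$ unless it contains a Predictor mistake. So at most $M_1+1$ terms are nonzero, and Jensen's inequality applies. In (ii), the values of $E$ on the blocks after the first sum to at most $M_1$, and $\phi_d(n)\le n$. In (iii), blocks longer than $k$ cost at most $\phi_d(k)/k$ per round. The first block costs at most $\phi_d(k)$ if it is short, and the other short blocks cost at most $M_1+\dots+M_k$ together. The last claim follows from (iii), as $\phi_d(k)/k\to0$.
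\end{proof}

Part (i) recovers the bound of \citet{rt} for VC classes. Part (ii) turns their product into a sum for static forecasts. The last claim removes laziness from their learnability result.

\subsection{Proof of Theorem \ref{thm:realup}}

We name the revised predictions by elements of a fixed set of tickets. We then halve the number of sets of tickets that Nature could still shatter. Phases are defined by the cost $\phi(n)=\ln(1+n/d)$, for which $\phi^{-1}(z)=d(e^z-1)$ and $c(T)=\lceil\V_{\phi_d}/d\rceil$.

\paragraph{Tickets.} A \emph{ticket} is a pair $\xi=(s,j)$ of positive integers. It is \emph{issued} at the start of phase $s$ if $\Rev(s-1,s)$ has a $j$th entry $u$. From then on, it has the \emph{round} $u$ and the \emph{example} $F_s(u)$. Its \emph{length} $\lambda(\xi)$ is the least integer $\lambda\ge1$ with $j\le de^{\lambda+2}$, and its \emph{window} is the set of phases $\{s,\dots,s+\lambda(\xi)-1\}$. Lengths and windows do not depend on the play.

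Consider a round $t$, and suppose that $F_s(t)=x_t$ for some $s\le c(t)$. Take the least such $s$, which is positive. Then $t$ is the $j$th entry of $\Rev(s-1,s)$ for some $j$, and we say that round $t$ \emph{redeems} the ticket $(s,j)$. Lemma \ref{lem:phase}(ii) gives $j\le2de^{c(t)-s+2}\le de^{c(t)-s+3}$, so the ticket has length at most $c(t)-s+1$. Therefore
\begin{equation}\label{eq:window}
\text{a ticket is never redeemed before the last phase of its window.}
\end{equation}
A round of phase $c$ that redeems no ticket is an error of $F_c$. By Lemma \ref{lem:phase}(i), each phase has at most $2d$ such rounds.

\paragraph{Shattered sets of tickets.} Fix an integer $N\ge1$. A \emph{history} $\pi$ is the sequence of examples, forecasts and labels in the first $t$ rounds, for some $0\le t\le T$. It is \emph{legal} if it is realizable and $c(t)\le N$. By backward induction on $t$, we define for each legal $\pi$ a family $\Sh(\pi)$ of sets of tickets. It consists of
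\begin{itemize}
\item[(S1)] the empty set;
\item[(S2)] every member of $\Sh(\pi')$, for every legal one-round extension $\pi'$ of $\pi$;
\item[(S3)] every set $A\cup\{\xi\}$ with $A\in\Sh(\pi_0)\cap\Sh(\pi_1)$, where $\pi_0\ne\pi_1$ are legal one-round extensions of $\pi$ that differ only in the last label and whose last round redeems $\xi$.
\end{itemize}
Backward induction gives two facts at once. First, $\Sh(\pi)$ is closed under taking subsets. Second, each ticket occurring in $\Sh(\pi)$ is redeemed after the end of $\pi$ in some legal extension. Hence its window lies in $[N]$, by \eqref{eq:window}. If the first phase of its window has begun in $\pi$, then the ticket has already been issued and its round comes after the end of $\pi$.

\begin{lemma}\label{lem:width}
If $A\in\Sh(\pi)$, then each phase lies in the windows of at most $d$ tickets of $A$.
\end{lemma}

\begin{proof}
We first prove a claim. If $B\in\Sh(\pi)$ and all tickets of $B$ have been issued in $\pi$, then their rounds are distinct, and the hypotheses consistent with $\pi$ shatter their examples, listed in order of rounds. We use backward induction. Case (S1) holds because $\pi$ is realizable. Case (S2) holds because every hypothesis consistent with $\pi'$ is consistent with $\pi$. In case (S3), the round of $\xi$ directly follows $\pi$, and the other tickets have later rounds. The hypotheses consistent with $\pi_0$ and those consistent with $\pi_1$ give different labels to the example of $\xi$. By induction, both sets shatter the remaining examples. This proves the claim.

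Now let $B\subseteq A$ be a nonempty set of tickets whose windows all contain a phase $r$. Then $B\in\Sh(\pi)$. Following (S2) as long as possible, we reach a history at which $B$ arises from (S3), say through $\xi$, $\pi_0$ and $\pi_1$. By \eqref{eq:window}, phase $r$ has begun in $\pi_0$ and $\pi_1$. So all tickets of $B$ have been issued in both histories, with the same rounds and examples. Apply the claim to $B\setminus\{\xi\}$ in $\pi_0$ and in $\pi_1$, and put the example of $\xi$ in front. This gives a sequence of length $|B|$ shattered by $\Hcal$, so $|B|\le d$.
\end{proof}

\begin{lemma}\label{lem:count}
Every legal history satisfies $1\le|\Sh(\pi)|\le2^{7dN}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:width}, each $A\in\Sh(\pi)$ has $\sum_{\xi\in A}\lambda(\xi)\le dN$. At most $Nde^{\lambda+2}$ tickets of length $\lambda$ have their window in $[N]$. Taking the product over all tickets with window in $[N]$, we get
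$$|\Sh(\pi)|\le e^{3dN}\prod_\xi\bigl(1+e^{-3\lambda(\xi)}\bigr)\le\exp\Bigl(3dN+dN\sum_{\lambda\ge1}e^{2-2\lambda}\Bigr)\le e^{4.2dN}\le2^{7dN}.$$
The lower bound is (S1).
\end{proof}

\paragraph{The learner.} Let $\Acal_N$ be the following learner for the first $N$ phases. Given the history $\pi$, the new example and the new forecast, it considers each label that completes a legal extension $\pi'$. It predicts one that maximizes $|\Sh(\pi')|$.

By (S2), the size of $\Sh$ never increases. Suppose that $\Acal_N$ errs in a round that redeems $\xi$. Let $\pi_0$ be the predicted extension and $\pi_1$ the true one. No member of $\Sh(\pi_0)\cup\Sh(\pi_1)$ contains $\xi$, because its round has passed. Thus (S2) and (S3) give
$$|\Sh(\pi)|\ge|\Sh(\pi_0)\cup\Sh(\pi_1)|+|\Sh(\pi_0)\cap\Sh(\pi_1)|=|\Sh(\pi_0)|+|\Sh(\pi_1)|\ge2|\Sh(\pi_1)|.$$
By Lemma \ref{lem:count}, this happens at most $7dN$ times. Adding the rounds that redeem no ticket, $\Acal_N$ makes at most $9dN$ mistakes in the first $N$ phases.

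In phase $c$, the final learner follows $\Acal_N$, applied to the whole history, for the least power of two $N\ge c$. The values of $N$ that it uses sum to less than $4c(T)$. So it makes at most $36d\,c(T)\le36(\V_{\phi_d}+d)$ mistakes. If $T\ge d$, then $\V_{\phi_d}\ge d\ln2$, and the bound is at most $90\,\V_{\phi_d}$. If $T<d$, then already $T\le\phi_d(T)/\ln2\le90\,\V_{\phi_d}$. \qed

\subsection{Lower bounds}\label{sec:reallb}

\begin{theorem}[Realizable lower bound]\label{thm:reallow}
For every schedule $a$ and every randomized learner that uses $\Pcal_a$, there is a stream realizable by $\Hcal_d$ on which the learner makes at least $\V_{\phi_d}[a]/4$ mistakes in expectation.
\end{theorem}

The proof embeds in the schedule a game with unequal blocks, of the kind that \citet{rt} call Online Classification with Peeks. Within a block it uses the dyadic order of \citet{hms}.

\begin{proof}
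Draw $\theta$ uniformly from $[0,1]^d$ and label the examples by $h_\theta$. Fix a partition attaining $\V_{\phi_d}[a]$. Let $U_i=\{u\le t_i:a_u>t_{i-1}\}$ and $n_i=|U_i|=E(t_{i-1},t_i)$. Split $U_i$ as evenly as possible into $d$ groups, one for each coordinate.

Suppose that the group of coordinate $j$ has $n$ rounds, and put $b=\lfloor\log_2(1+n)\rfloor$. Let $I$ be the dyadic interval to which the labels of earlier blocks confine $\theta_j$. In the rounds of the group, Nature presents the midpoint of $I$, then the midpoints of its two halves, and so on for $b$ generations. This takes $2^b-1\le n$ rounds. All unused rounds receive the dummy example.

Every example announced by the end of block $i$ is determined by the labels of earlier blocks. In each generation, exactly one label is not determined by the past. That label is the next binary digit of $\theta_j$, so the learner errs on it with probability $1/2$. The number of generations in block $i$ is $n_i$ if $n_i\le d$, and at least $d\lfloor\log_2(1+n_i/d)\rfloor$ otherwise. In both cases it is at least $\phi_d(n_i)/2$. Sum over $i$, and fix a value of $\theta$ that is at least as bad as the average.
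\end{proof}

\textbf{Remark.} The schedule $a_u=\max\{1,u-k\}$ has $M_1=\dots=M_k=0$. Blocks of length $k+1$ give $\V_{\phi_1}[a]\ge\lfloor T/(k+1)\rfloor\ln2$. Hence no fixed number of the counts $M_k$ suffices for the last claim of Corollary \ref{cor:cases}. The case $k=1$ is the Predictor mentioned in the introduction.

\section{Optimal Rates in the Agnostic Setting}\label{sec:agn}

By Section \ref{sec:real}, Nature loses only a constant factor in the realizable setting by fixing one partition and playing an offline game in each block. An agnostic offline game on $n$ rounds has regret of order at most $\sqrt{dn}$, which suggests that the regret is $O(\sqrt d\,\Vsq)$. This guess is wrong in its dependence on both $d$ and $T$.

\begin{theorem}[Agnostic upper bound]\label{thm:agnup}
For every $\Hcal\subseteq\{0,1\}^{\Xcal}$ with $\VC(\Hcal)\le d$, there is a learner whose expected regret, on every stream with every sequence of forecasts, is
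$$O\Bigl(d\,\Vsq\,\log_2\log_2\frac{4T}{\Vsq}\Bigr).$$
\end{theorem}

\begin{theorem}[Agnostic lower bounds]\label{thm:agnlow}
Let $\operatorname{R}_d[a]$ be the minimax expected regret for $\Hcal_d$ with the Predictor $\Pcal_a$.
\begin{itemize}
\item[(i)] Every schedule has $\operatorname{R}_1[a]\ge\Vsq[a]/\sqrt8$.
\item[(ii)] If $4\sqrt T\le\nu\le T$, then there is a schedule with $\Vsq[a]\le\nu$ and
$$\operatorname{R}_d[a]\ge\frac{d\,\nu}{23}\left\lfloor\log_2\Bigl(1+\frac{\log_2(2T/\nu)}{d}\Bigr)\right\rfloor.$$
\end{itemize}
\end{theorem}

When $\log_2(2T/\nu)\ge d^2$, the floor in (ii) is at least $\frac14\log_2\log_2(4T/\nu)$. The upper bound is increasing in $\Vsq$ up to a constant factor, so the two bounds match.

\begin{corollary}[Minimax regret]\label{cor:minimax}
Let $4\sqrt T\le\nu\le T$ and $\log_2(2T/\nu)\ge d^2$. Against forecasts with $\Vsq\le\nu$, the minimax regret of the hardest class of VC dimension $d$ is $\Theta\bigl(d\,\nu\log_2\log_2(4T/\nu)\bigr)$.
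\end{corollary}

For thresholds, the second condition always holds. For any $d$ and large $T$, forecasts with only four times the variation of perfect ones can raise the regret from $\sqrt{dT}$ to $d\sqrt T\log\log T$.

\subsection{Proof of Theorem \ref{thm:agnup}}

The main work is in the following lemma, whose proof is in Appendix \ref{app:main}.

\begin{lemma}\label{lem:main}
Under the assumptions of Theorem \ref{thm:agnup}, there is a learner with expected regret $O(d\,\Vsq\log_2\log_2(4T))$.
\end{lemma}

The idea is to sort the rounds by lead time, measured in phases, into $O(\log T)$ scales. At a constant accuracy, the pending examples are represented by $d\cdot\operatorname{polylog}(T)$ points. A labeling of all these points together takes only $O(d\log\log T)$ bits. We build a hierarchy of experts in which the scales share this one budget.

To deduce the theorem, let $m=2^j\le T$. Expert $j$ cuts $[T]$ into $m$ intervals of length at most $\lceil T/m\rceil$. On each, it runs a fresh copy of the learner of Lemma \ref{lem:main}, starting from a blank forecast. Optimal partitions of the intervals concatenate to a partition of $[T]$, and only the first block of each interval is charged differently. So the variations of the $m$ games sum to at most $\Vsq+\sqrt{mT}$.

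Combine the experts by exponential weights, with prior weights $2^{-j-1}$ and learning rate $T^{-1/2}$. The regret to expert $j$ is at most $\sqrt T\bigl((j+1)\ln2+1/8\bigr)=O(\sqrt{mT})$ \citep[Chapter 2]{cbl06}. Since $1\le\Vsq^2/T\le T$, we may take $m$ to be the largest power of two not exceeding $\Vsq^2/T$. Then $\sqrt{mT}\le\Vsq$, and each interval has length at most $3(T/\Vsq)^2$. Summing Lemma \ref{lem:main} over the intervals proves the theorem. \qed

\subsection{Lower bounds}

We now prove Theorem \ref{thm:agnlow}. Nature uses labels $y_t=(1+\sigma_t)/2$, where the $\sigma_t$ are independent uniform signs. It \emph{respects the schedule}, meaning that each $x_u$ is a function of the signs before round $a_u$. Every learner then makes $T/2$ mistakes in expectation. Since $\one\{h(x_t)\ne y_t\}=\frac12-\sigma_t(h(x_t)-\frac12)$, we get
\begin{equation}\label{eq:rad}
\operatorname{R}_d[a]\ge\mathbb{E}\Bigl[\sup_{\theta}\sum_{t=1}^T\sigma_th_\theta(x_t)\Bigr].
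\end{equation}
Unused rounds receive the dummy example and contribute zero. By Khintchine's inequality, a sum $S$ of $n$ signs has $\mathbb{E}\max\{S,0\}\ge\sqrt{n/8}$.

For (i), take an optimal partition and define $U_i$ as in the proof of Theorem \ref{thm:reallow}. Nature keeps an interval, initially $(0,1)$, and presents its midpoint in all rounds of $U_i$. It then keeps the right half if the signs of $U_i$ have a positive sum, and the left half otherwise. A threshold in the final interval collects at least $\sum_i\sqrt{|U_i|/8}$ in expectation. This proves (i).

\paragraph{The nested schedule.} A \emph{cell} of level $0$ is one round, announced in that same round. A cell of level $k\ge1$ consists of two cells of level $k-1$, followed by $4^k$ rounds that are all announced in the first round of the cell. We call these last rounds the cell's \emph{own} rounds and say that they have level $k$. The round of a level-$0$ cell is its own. A level-$k$ cell has $2\cdot4^k-2^k$ rounds, of which $2^k$ have level $0$.

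Let $a$ consist of $m$ cells of level $K$, padded to length $T$ by rounds announced in round $1$. Suppose that $s\ge1$ and that $(s,t]$ contains $n$ rounds of level $0$. If an own round of a level-$k$ cell is counted by $E(s,t)$, then all $2^k$ level-$0$ rounds of that cell lie in $(s,t]$. Hence $E(s,t)\le\sum_{k:\,2^k\le n}(n/2^k)4^k\le2n^2$. The first block of a partition costs at most $\sqrt T$, so
\begin{equation}\label{eq:nestedvar}
\Vsq[a]\le\sqrt T+\sqrt2\,m2^K.
\end{equation}

The next lemma is the source of the iterated logarithm. While the label of one announced point is pending, Nature uses half of the lower levels on its left and half on its right.

\begin{lemma}\label{lem:nested}
Fix a level-$k$ cell, a set $\Lambda\subseteq\{0,\dots,k\}$ of size $2^\rho-1$, and a nonempty open interval $I\subseteq(0,1)$. Let $R$ be the set of rounds of the cell whose levels lie in $\Lambda$. Using only the signs in $R$ and respecting the schedule, Nature can choose points $z_t\in I$ for $t\in R$ and, after the cell ends, a nonempty open interval $I'\subseteq I$ containing none of them, so that
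$$\mathbb{E}\Bigl[\sum_{t\in R}\sigma_t\one\{z_t\le\theta\}\Bigr]\ge\frac{\rho\,2^k}{\sqrt8},\qquad\text{where $\theta$ is any point of $I'$.}$$
\end{lemma}

\begin{proof}
We use induction on $k$. If $\Lambda=\emptyset$, take $I'=I$. If $\Lambda\ne\emptyset$ and $k\notin\Lambda$, apply the induction hypothesis to the two subcells in turn, giving the output interval of the first to the second. The two gains add.

Now suppose $k\in\Lambda$. Give the midpoint of $I$ to all own rounds of the cell. Split $\Lambda\setminus\{k\}$ into sets $\Lambda_-$ and $\Lambda_+$ of size $2^{\rho-1}-1$. Apply the cases already treated to $\Lambda_-$ on the open left half of $I$, and to $\Lambda_+$ on the open right half. This produces intervals $I'_-$ and $I'_+$. Let $S$ be the sum of the signs of the own rounds. Output $I'_+$ if $S>0$, and $I'_-$ otherwise.

The own rounds contribute $\mathbb{E}\max\{S,0\}\ge2^k/\sqrt8$. Condition on $S$, which is independent of the other signs. The rounds on the chosen side contribute at least $(\rho-1)2^k/\sqrt8$ in expectation. On the other side the indicators are all $0$ or all $1$, so those rounds contribute zero in expectation.
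\end{proof}

Let $\rho=\lfloor\log_2(1+(K+1)/d)\rfloor$, and give the $d$ coordinates disjoint sets of $2^\rho-1$ levels each. For each coordinate, apply Lemma \ref{lem:nested} to the $m$ cells in turn, passing on the output interval. By \eqref{eq:rad},
$$\operatorname{R}_d[a]\ge d\rho\,m2^K/\sqrt8.$$
Finally, choose $K$ with $T/\nu<2^K\le2T/\nu$, and let $m=\lfloor T/(2\cdot4^K)\rfloor$. Since $\nu\ge4\sqrt T$, we have $m\ge1$, and hence $\nu/8\le m2^K\le\nu/2$. Then \eqref{eq:nestedvar} gives $\Vsq[a]\le\nu/4+\nu/\sqrt2<\nu$. As $8\sqrt8<23$ and $K+1>\log_2(2T/\nu)$, part (ii) follows. \qed

\medskip
\textbf{Remark.} Adding up offline guarantees cannot prove Theorem \ref{thm:agnup}. Take a single level-$K$ cell, so that $\Vsq=O(\sqrt T)$. Split its rounds in any way into groups, each fully announced by its first round, so that each could be handed to an offline learner. A group contains own rounds of at most one cell per level. Give weight $2^{-k}$ to each round of level $k$. A group of size $n$ then has weight at most $\sum_k\min\{2^k,n2^{-k}\}\le4\sqrt n$, while the total weight is $(K+1)2^K$. So the square roots of the group sizes sum to $\Omega(\sqrt T\log T)$, whereas the minimax regret for thresholds is $\Theta(\sqrt T\log\log T)$.

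\section{Discussion}

We showed that the value of freely revised forecasts is measured by their variation, up to a constant in the realizable setting and up to a tight factor $d\log\log T$ in the agnostic setting. Our bounds are optimal for the hardest class of a given dimension, and we make no claims about running time. We leave three questions about the agnostic setting. First, Theorems \ref{thm:agnup} and \ref{thm:agnlow} determine the regret of an individual schedule only up to that factor. Is there a formula that is accurate up to a constant? Second, Corollary \ref{cor:minimax} does not cover the range $\log_2(2T/\nu)<d^2$. Third, our agnostic learner uses nets and the Sauer--Shelah lemma, so unbounded label spaces need another argument.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2021)]{ahhm}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.

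\bibitem[Ben-David et~al.(1997)]{bkm}
S.~Ben-David, E.~Kushilevitz, and Y.~Mansour. Online learning versus offline learning. \emph{Machine Learning}, 29, 1997.

\bibitem[Ben-David et~al.(2009)]{bps}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.

\bibitem[Blanchard et~al.(2026)]{bsr}
M.~Blanchard, A.~Shetty, and A.~Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

\bibitem[Blumer et~al.(1989)]{behw}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.

\bibitem[Cesa-Bianchi and Lugosi(1999)]{cbl99}
N.~Cesa-Bianchi and G.~Lugosi. On prediction of individual sequences. \emph{Annals of Statistics}, 27, 1999.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

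\bibitem[Cesa-Bianchi et~al.(2007)]{cms}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem[Chase et~al.(2025)]{chms}
Z.~Chase, S.~Hanneke, S.~Moran, and J.~Shafer. Optimal mistake bounds for transductive online learning. \emph{NeurIPS}, 2025.

\bibitem[Even-Dar et~al.(2008)]{ekmw}
E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.

\bibitem[Gaillard and Gerchinovitz(2015)]{gg}
P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.

\bibitem[Haghtalab et~al.(2022)]{hhsy}
N.~Haghtalab, Y.~Han, A.~Shetty, and K.~Yang. Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549, 2022.

\bibitem[Hanneke et~al.(2023)]{hms}
S.~Hanneke, S.~Moran, and J.~Shafer. A trichotomy for transductive online learning. arXiv:2311.06428, 2023.

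\bibitem[Hanneke et~al.(2024)]{hrss}
S.~Hanneke, V.~Raman, A.~Shaeiri, and U.~Subedi. Multiclass transductive online learning. arXiv:2411.01634, 2024.

\bibitem[Hanneke and Shaeiri(2026)]{hs}
S.~Hanneke and A.~Shaeiri. A theory of adversary-directed online learning. arXiv:2612.00319, 2026.

\bibitem[Haussler and Welzl(1987)]{hw}
D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2, 1987.

\bibitem[Littlestone(1988)]{littlestone}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem[Livni and Singla(2026)]{ls}
R.~Livni and S.~Singla. Adversarial online classification with a preview. arXiv:2608.29503, 2026.

\bibitem[Raman and Tewari(2024)]{rt}
V.~Raman and A.~Tewari. Online classification with predictions. arXiv:2405.14066, 2024.

\bibitem[Raman et~al.(2025)]{rxz}
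V.~Raman, S.~Xie, and S.~Zhou. Transductive and learning-augmented online regression. arXiv:2510.03917, 2025.

\bibitem[Voitovych et~al.(2026)]{vsgr}
S.~Voitovych, A.~Shetty, N.~Golowich, and A.~Rakhlin. Learning with simulators: No regret in a computationally bounded world. arXiv:2606.13576, 2026.

\end{thebibliography}

\appendix

\section{More Related Works}\label{app:related}

\noindent\textbf{Predictions of Future Examples.} The closest work is that of \citet{rt}. Their reduction uses an arbitrary offline learner as a black box, so for lazy Predictors it can exploit classes that are easier than their dimension suggests. Our bounds depend only on the dimension, but apply to all forecasts. \citet{rxz} extend the model to regression and to approximately correct predictions. They also measure a Predictor by its errors on the next example.

\medskip
\noindent\textbf{Information Given in Advance.} The offline game is studied by \citet{bkm}, \citet{hms}, \citet{hrss} and \citet{chms}. In variants of it, the learner receives a list of candidates for each round \citep{hhsy}, the set of examples without their order \citep{hs}, or a random sample of the stream \citep{ls}. In these models, all advance information arrives before the first round. Ours arrives during the game and may depend on earlier labels. The use of Prod on the sparse increments of a chain, in Appendix \ref{app:main}, follows \citet{ls}. We add the hierarchy over lead times and the priors that let its levels share one budget.

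\medskip
\noindent\textbf{Distributional Assumptions.} VC classes also become learnable when the examples come from generalized smooth distributions \citep{bsr}, or from a process that the learner can simulate \citep{vsgr}. We make no distributional assumption.

\section{Proof of Lemma \ref{lem:main}}\label{app:main}

Phases are now defined by $\phi(n)=\sqrt n$. Their number is $N=\lceil\Vsq\rceil\le\min\{T,2\Vsq\}$. We use two standard facts about a binary class with $\VC(\Hcal)\le d$.
\begin{itemize}
\item By the Sauer--Shelah lemma, $\Hcal$ has at most $(en/d)^d$ labelings of any set of at most $n$ examples, where $n\ge d$.
\item For $0<\varepsilon<1$, every finite list $G$ of examples has a sublist $Q$ of size $O((d/\varepsilon)\log(2/\varepsilon))$ such that any two hypotheses that agree on $Q$ differ on at most $\varepsilon|G|$ entries of $G$. This is the $\varepsilon$-net theorem \citep{hw,behw}, applied to the symmetric differences of hypotheses, which have VC dimension $O(d)$.
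\end{itemize}

\subsection*{Step 1: Assigning rounds to the nodes of a forest}

For an integer $s\ge1$, let $\ell_s$ be the largest power of two dividing $s$, and put $s^-=s-\ell_s$. Form a forest on the positive integers in which the powers of two are the roots and every other node $s$ has parent $s^-$. The children of $s$ are the nodes $s+2^k$ with $2^k<\ell_s$. The subtree of $s$ is $J_s=\{s,\dots,s+\ell_s-1\}$. For $2^k<\ell_s$, it has $\ell_s/2^{k+1}$ nodes $r$ with $\ell_r=2^k$. Hence
\begin{equation}\label{eq:subtree}
\sum_{r\in J_s}\ell_r^2\le2\ell_s^2.
\end{equation}

If $1\le s^-\le N$, let $b_s$ be the largest multiple of $4\ell_s$ strictly below $s^-$. The \emph{pool} $G_s$ consists of the first $72\ell_s^2$ entries $u$ of $\Rev(b_s,s^-)$, or all of them if there are fewer. Entry $u$ carries the example $F_{s^-}(u)$. This pool is known at the start of phase $s^-$. All other pools are empty.

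Consider a round $t$ of phase $c$. For each $j\ge0$ with $2^j\le c$, let $r_j$ be the largest multiple of $2^{j+1}$ not exceeding $c-2^j$. Then
\begin{equation}\label{eq:rj}
c-3\cdot2^j<r_j\le c-2^j.
\end{equation}
If $F_{r_j}(t)=x_t$ for some $j$, take the largest such $j$ and \emph{assign} round $t$ to the node $s=r_j+2^j$. Note that $\ell_s=2^j$ and $s^-=r_j$.

\begin{lemma}\label{lem:assign}
At most $9N$ rounds are unassigned. If round $t$ is assigned to $s$, then $s\le c(t)$, and $t$ is an entry of $G_s$ carrying the example $x_t$.
\end{lemma}

\begin{proof}
An unassigned round of phase $c$ is an error of $F_{r_0}$, where $r_0\ge c-2$ depends only on $c$. Lemma \ref{lem:phase}(i) allows at most $9$ such rounds per phase.

Let $t$ be assigned to $s=r_j+2^j$. Then $s\le c$ by \eqref{eq:rj}. The largest admissible index has $r=0$, and $F_0$ is always wrong. So $r_{j+1}$ is defined, and $F_{r_{j+1}}(t)\ne x_t$ by the choice of $j$. The number $r_{j+1}$ is a multiple of $2^{j+1}$, does not exceed $c-2^j$, and differs from $r_j$. Hence $r_{j+1}<r_j$. By \eqref{eq:rj}, the difference is less than $5\cdot2^j$, and so it is at most $4\cdot2^j$. As $r_{j+1}$ is a multiple of $4\cdot2^j$, it equals $b_s$. Finally, $c-b_s+1\le6\ell_s$ by \eqref{eq:rj}. Lemma \ref{lem:phase}(ii) places $t$ among the first $72\ell_s^2$ entries of $\Rev(b_s,s^-)$.
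\end{proof}

\subsection*{Step 2: Chaining}

Taking unions of nets, choose for each pool nested sublists $\emptyset=Q_s^0\subseteq Q_s^1\subseteq\cdots$ with $|Q^i_s|\le Cd\,8^i$, where $C\ge1$ is universal, such that hypotheses agreeing on $Q_s^i$ differ on at most $4^{-i}|G_s|$ entries of $G_s$.

Let $h\in\Hcal$. For $i\ge1$, let $h_s^i$ be the restriction to $G_s$ of a hypothesis that agrees with $h$ on $Q_s^i$, chosen as a function of the labels of $h$ on $Q^i_s$. Put $h_s^0=0$. The increment $h_s^i-h_s^{i-1}$ has entries in $\{-1,0,1\}$ and is determined by the labels of $h$ on $Q_s^i$. For $i\ge2$, its two terms agree on $Q_s^{i-1}$. Therefore, for all $i\ge1$,
\begin{equation}\label{eq:sparse}
\|h_s^i-h_s^{i-1}\|_2^2\le4^{1-i}|G_s|\le\delta_i^2\ell_s^2,\qquad\text{where }\delta_i=17\cdot2^{-i}.
\end{equation}
In particular, the increment vanishes when $\delta_i\ell_s<1$. For a round $t$ assigned to $s$, let $\Delta^i_t(h)$ be the entry of this increment at $t$. For large $i$, the vector $h_s^i$ is the restriction of $h$, so $h(x_t)=\sum_{i\ge1}\Delta^i_t(h)$.

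\begin{lemma}\label{lem:linear}
For each $i\ge1$, there is a deterministic algorithm that, in each assigned round $t$, outputs $p^i_t\in[-1,1]$ and then receives an arbitrary $g_t\in\{-1,1\}$, such that for all $h\in\Hcal$,
$$\sum_{t\text{ assigned}}g_t\bigl(\Delta^i_t(h)-p^i_t\bigr)\le72\,\delta_i\,dN\ln\bigl(eC\,8^i\log_2^2(2N)\bigr).$$
If $\delta_iT<1$, all its outputs are zero.
\end{lemma}

We prove this in Steps 3 and 4, and first deduce Lemma \ref{lem:main}. In an assigned round, the learner computes the finite sum $P_t=\sum_ip^i_t$. It predicts $1$ with probability equal to the point of $[0,1]$ nearest to $P_t$. It then passes $g_t=1$ to all the algorithms if $y_t\ge P_t$, and $g_t=-1$ otherwise. For every $h\in\Hcal$, its probability of error is at most
$$|y_t-P_t|=g_t\bigl(y_t-h(x_t)\bigr)+g_t\bigl(h(x_t)-P_t\bigr)\le\one\{h(x_t)\ne y_t\}+\sum_{i\ge1}g_t\bigl(\Delta^i_t(h)-p^i_t\bigr).$$
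In unassigned rounds it predicts arbitrarily. By Lemmas \ref{lem:assign} and \ref{lem:linear}, its expected regret is at most
$$9N+\sum_{i\ge1}72\cdot17\cdot2^{-i}\,dN\ln\bigl(eC\,8^i\log_2^2(2N)\bigr)=O\bigl(d\,\Vsq\log_2\log_2(4T)\bigr).$$

\subsection*{Step 3: A hierarchy of experts}

We use Prod centered at a benchmark \citep{cms,ekmw}. We keep the quadratic term on the learner's side of the inequality, since it will pay for the next level of the hierarchy.

\begin{lemma}[Centered Prod]\label{lem:prod}
Let $0<\eta\le1/16$, and let $q$ be a positive probability distribution on a finite set of experts. In round $t$, the experts' values $p^z_t\in[-1,1]$ and a center $\mu_t\in[-1,1]$ are revealed before $g_t\in\{-1,1\}$. Let $p_t$ be the average of the $p^z_t$ with weights $q(z)\prod_{u<t}\bigl(1+\eta g_u(p^z_u-\mu_u)\bigr)$. Then for every $z$,
$$\langle g,p^z-p\rangle+0.45\,\eta\|p-\mu\|^2\le\frac1\eta\ln\frac1{q(z)}+0.55\,\eta\|p^z-\mu\|^2.$$
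\end{lemma}

\begin{proof}
The total weight starts at $1$ and is multiplied by $1+\eta g_t(p_t-\mu_t)$ in round $t$. At the end it is at least the weight of $z$. Take logarithms and use $x-0.55x^2\le\ln(1+x)\le x-0.45x^2$, which holds for $|x|\le1/8$.
\end{proof}

Fix $i$, and drop it from the notation. Let $X_s$ be the set of examples in the nets $Q_v$ of all nodes $v$ whose parent is $s$ or an ancestor of $s$, and put $X_0=\emptyset$. For $s\le N$, the set $X_s$ is known at the start of phase $s$. Moreover,
$$Q_s\subseteq X_{s^-}\subseteq X_s\subseteq X_r\qquad\text{for all }r\in J_s.$$
A \emph{pattern} on a set is the restriction to it of some $h\in\Hcal$. For a pattern $w$ on a subset of $X_r$, let $Z_r(w)\ge1$ be the number of patterns on $X_r$ that extend $w$. Let $R_s$ be the set of rounds assigned to nodes of $J_s$, and let $\eta_s=1/(16\delta\ell_s)$.

For each node $s$ and each pattern $w$ on $X_{s^-}$, we define an output $p^{s,w}$ and a center $\mu^{s,w}$. Both are sequences in $[-1,1]$ indexed by $R_s$. The definition proceeds from the leaves upward.
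\begin{itemize}
\item[(a)] In a round $t$ assigned to $s$ itself, both equal $\Delta_t(h)$ for any $h$ extending $w$. This is well defined because $Q_s\subseteq X_{s^-}$.
\item[(b)] On $R_v$, for a child $v$ with $\delta\ell_v<1$, both are zero.
\item[(c)] On $R_v$, for any other child $v$, we run a separate copy of centered Prod with rate $\eta_v\le1/16$. Its experts are the sequences $p^{v,z}$, where $z$ ranges over the patterns on $X_s$ that extend $w$. Its prior is
$$q(z)\ \propto\ \prod_{r\in B_v}\Bigl(\frac{Z_r(z)}{Z_r(w)}\Bigr)^{1/|B_v|},\qquad B_v=\{v-\lceil\ell_v/2\rceil,\dots,v-1\}.$$
Its center is $\mu^{v,z_0}$, where $z_0$ is a fixed maximizer of $q$. On $R_v$, we let $p^{s,w}$ be its output and $\mu^{s,w}$ be its center.
\end{itemize}
The sets $B_v$ for the children of $s$ are $\{s\},\{s+1\},\{s+2,s+3\}$, and so on. They are disjoint subsets of $J_s$. The rounds of $R_v$ lie in phases $v$ and later by Lemma \ref{lem:assign}, so the expert set and the prior in (c) are known before they are needed. Hence all these sequences can be computed online. On the rounds of the tree rooted at $s$, the algorithm of Lemma \ref{lem:linear} outputs $p^{s,\emptyset}$. If $\delta T<1$, then only cases (a) and (b) occur and the output is zero.

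We record two estimates for case (c). For each $r\in B_v$, the ratios $Z_r(z)/Z_r(w)$ sum to $1$ over $z$. By the inequality of arithmetic and geometric means, the unnormalized prior has total mass at most $1$. As $|B_v|\ge\ell_v/2$, this gives
\begin{equation}\label{eq:prior}
\ell_v\ln\frac1{q(z)}\le2\sum_{r\in B_v}\ln\frac{Z_r(w)}{Z_r(z)}.
\end{equation}
Next, on the rounds assigned to any one node, a center equals the increment of a single hypothesis. So \eqref{eq:subtree} and \eqref{eq:sparse} give $\|\mu^{v,z}\|^2\le2\delta^2\ell_v^2$ for every $z$. If $z\ne z_0$, then $q(z)\le1/2$. Therefore
\begin{equation}\label{eq:center}
1.65\,\eta_v\|\mu^{v,z}-\mu^{v,z_0}\|^2\le0.825\,\delta\ell_v\one\{z\ne z_0\}\le2\delta\ell_v\ln\frac1{q(z)}.
\end{equation}

\subsection*{Step 4: Completing the proof of Lemma \ref{lem:linear}}

We claim that for every node $s$, every pattern $w$ on $X_{s^-}$, and every $h$ extending $w$,
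\begin{equation}\label{eq:induct}
\langle g,\Delta(h)-p^{s,w}\rangle+0.9\,\eta_s\|p^{s,w}-\mu^{s,w}\|^2\le36\,\delta\sum_{r\in J_s}\ln Z_r(w),
\end{equation}
where the inner product and the norm are over $R_s$.

We use induction from the leaves upward. The rounds in cases (a) and (b) contribute zero to the left side, since there $p^{s,w}=\mu^{s,w}=\Delta(h)$. Let $v$ be a child as in (c), and let $z$ be the restriction of $h$ to $X_s$. Write $p$ and $\mu$ for $p^{s,w}$ and $\mu^{s,w}$ on $R_v$. We have $\eta_v\ge2\eta_s$, and $\|\alpha+\beta\|^2\le1.5\|\alpha\|^2+3\|\beta\|^2$ for all vectors $\alpha,\beta$. So Lemma \ref{lem:prod} bounds the contribution of $R_v$ as follows:
\begin{align*}
&\langle g,\Delta(h)-p\rangle+0.9\,\eta_s\|p-\mu\|^2\\
&\qquad\le\langle g,\Delta(h)-p^{v,z}\rangle+16\delta\ell_v\ln\frac1{q(z)}+0.55\,\eta_v\|p^{v,z}-\mu\|^2\\
&\qquad\le\langle g,\Delta(h)-p^{v,z}\rangle+0.825\,\eta_v\|p^{v,z}-\mu^{v,z}\|^2+16\delta\ell_v\ln\frac1{q(z)}+1.65\,\eta_v\|\mu^{v,z}-\mu\|^2\\
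&\qquad\le36\,\delta\sum_{r\in J_v}\ln Z_r(z)+18\,\delta\ell_v\ln\frac1{q(z)}\\
&\qquad\le36\,\delta\sum_{r\in J_v}\ln Z_r(z)+36\,\delta\sum_{r\in B_v}\ln\frac{Z_r(w)}{Z_r(z)}.
\end{align*}
The third inequality uses the induction hypothesis and \eqref{eq:center}, and the fourth uses \eqref{eq:prior}.

The pattern $z$ is the same for all children of $s$. The sets $J_v$ are disjoint subsets of $J_s$, and so are the sets $B_v$. All the logarithms are nonnegative. Summing over the children therefore gives at most
$$36\,\delta\sum_{r\in J_s}\Bigl(\ln Z_r(z)+\ln\frac{Z_r(w)}{Z_r(z)}\Bigr)=36\,\delta\sum_{r\in J_s}\ln Z_r(w),$$
which proves \eqref{eq:induct}.

Finally, rounds are assigned only to trees whose roots are at most $N$, and these trees have fewer than $2N$ nodes in total. Such a node $r$ has at most $\log_2(2N)$ ancestors, counting itself, and each of them has at most $\log_2(2N)$ children. Hence $|X_r|\le Cd\,8^i\log_2^2(2N)$, and the Sauer--Shelah lemma gives
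$$\ln Z_r(\emptyset)\le d\ln\bigl(eC\,8^i\log_2^2(2N)\bigr).$$
Summing \eqref{eq:induct} over the roots, with $w=\emptyset$, proves Lemma \ref{lem:linear}. \qed

\end{document}
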